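# A Sharp Factor of Two for Computable Bounds on Secure Multimodal Source-Channel Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the model of Kozlov, Mirmohseni and Tafazolli, in which a memoryless multimodal source is sent over a discrete memoryless wiretap channel under per-modality fidelity and per-subset equivocation constraints. We determine how far their outer bound can be improved in the worst case. The minimum bandwidth is always between one and two times the value given by that bound, and no computable bound guarantees a factor smaller than two. For the proof, we map each Turing machine to a sequence of coding problems. If the machine halts, the outer bound is attained in all of them. Otherwise, some of them need almost twice the bandwidth. The examples use neither a secret key nor perception constraints. They have modalities that the encoder does not observe, and the channel, the alphabets and the number of modalities vary with the example. The reduction starts from the undecidability theorem of Bowen, Chapman and Vidick for tailored non-local games.

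## I. Introduction

Secure transmission of a multimodal source asks a channel to carry some data and to hide other data. Kozlov, Mirmohseni and Tafazolli [1] give inner and outer bounds for this problem, which meet for less noisy wiretap channels. Their outer bound credits every channel use with both the capacity $C$ and the secrecy capacity $C_s$. For a general channel this looks generous, since $C_s$ may require an input filled with noise while $C$ requires an input filled with data. One might expect a finer converse to narrow the gap.

When the whole source is the secret, exact results are classical, both for lossless transmission [2] and, under ordering conditions on the channel, for lossy transmission [3], [4]. Several modalities bring a new possibility. One of them can be sent uncoded and serve as the noise that protects another, while the secrecy of the remaining modalities restricts how its symbols may be arranged.

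Computability obstructions are known for other models. Li [5] proves that network coding is undecidable. Xiao [6] proves that quantum capacity is uncomputable by recovering permutations from nearly optimal inputs. Wydaeghe [7] proves uncomputability for Gaussian relay networks and finds the order, but not the constant, of the best additive error of an algorithm. That paper also surveys recent results for discrete relay and interference channels. These works do not treat the model of [1].

In this paper, we show that the best computable approximation factor for the bandwidth in [1] is exactly two, and that the outer bound of [1] attains it. A converse valid only near optimality cannot give this constant. The main step is therefore to extract a combinatorial structure from any code that saves a fixed fraction of the bandwidth of time sharing, however small the fraction.

We use the theorem of Bowen, Chapman and Vidick [8], which strengthens MIP\*=RE [9], together with results from [10] and [11]. Tailored games were first turned into tests on permutations in [12], and our Cauchy-Schwarz step for games follows the idea of [13]. Conditioning on a sparse random sample goes back to [14], and [6] also varies the sampling density.

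## II. Problem Statement

### A. Notation

We write $[m]=\{1,\dots,m\}$ and $\mathbf S_A=(S_i)_{i\in A}$. Superscripts $k$ and $n$ are sequence lengths. The legitimate receiver is Bob and the eavesdropper is Eve. All alphabets are finite.

### B. Problem Statement

The source $\mathbf S=(S_1,\dots,S_m)$ is i.i.d. A stochastic encoder observes $\mathbf S_E^k$, for a non-empty $E\subseteq[m]$, and a uniform key of rate $R_k$ shared with Bob. It sends $X^n$ over a memoryless channel $p_{YZ|X}$. Bob reconstructs $\hat{\mathbf S}^k$ from $Y^n$ and the key, and Eve observes $Z^n$. Modality $i$ has a distortion measure $d_i$ and a perception measure $\phi_i$, which is convex and continuous in its second argument.

**Definition 1 (Achievable Bandwidth [1]).** A bandwidth $r$ is achievable if, for every $\epsilon>0$ and all large $k$, there is a code with $n/k\le r+\epsilon$ such that, for all $i\in[m]$, $x\in[k]$ and non-empty $A\subseteq[m]$,
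$$
\mathbb E d_i(S_i^k,\hat S_i^k)\le D_i+\epsilon,\quad \phi_i(p_{S_i},p_{\hat S_{i,x}})\le P_i+\epsilon,\quad \tfrac1kH(\mathbf S_A^k|Z^n)\ge\Delta_A-\epsilon .
$$
Distortion is averaged over letters. An *instance* consists of all these data except $r$. Its minimum bandwidth $r^*$ is the infimum of the achievable $r$.

### C. The Known Bounds

Let $C=\max I(X;Y)$ and $C_s=\max\,(I(V;Y)-I(V;Z))$, where $V\to X\to(Y,Z)$. Call a test channel $p_{\hat{\mathbf S}|\mathbf S_E}$ *admissible* if it meets the distortion and perception constraints for one letter. Consider the conditions
$$
I(\mathbf S_E;\hat{\mathbf S})\le r_1C,\qquad \Delta_A\le H(\mathbf S_A)-\big[I(\mathbf S_A;\hat{\mathbf S})-R_k-r_2C_s\big]^+\quad\text{for all }A. \tag{1}
$$
By [1, Theorem 1], if $r$ is achievable, then some admissible test channel satisfies (1) with $r_1=r_2=r$. Let $r_{\rm out}$ be the infimum of the $r$ for which such a test channel exists. By [1, Theorem 2], the same condition is sufficient when $C$ and $C_s$ are replaced by $I(V;Y)$ and $[I(V;Y)-I(V;Z)]^+$ for one common $p_{V,X}$.

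**Definition 2 (Effective Bound).** An instance is *regular* if its data are rational, it has no perception constraints, $C_s>0$, and $0<r_{\rm out}<\infty$. A lower bound $\underline r\le r^*$ is *effective* if an algorithm, given a regular instance, lists rationals whose supremum is $\underline r$.

This covers finite-letter outer bounds with computable cardinality bounds, and the supremum of any computable sequence of them.

## III. Main Results

### A. Inner Bound

**Theorem 1 (Factor of Two).** If an admissible test channel satisfies (1), then $r_1+r_2$ is achievable. Hence every instance has
$$r_{\rm out}\le r^*\le 2r_{\rm out}.$$

The scheme is the standard one of sending a key and then using it. The next result shows that no better guarantee is computable.

### B. Limits on Improving the Outer Bound

**Theorem 2 (Halting Gap).** An algorithm maps each Turing machine $\mathsf M$ to a computable sequence of regular instances, together with their values $r_{\rm out}$, which are integers. In each instance $R_k=0$, the modality $S_1$ has Hamming distortion level zero, and $\Delta_{\{1\}}=H(S_1)$. Moreover:

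(a) If $\mathsf M$ halts, then $r^*=r_{\rm out}$ for every instance in the sequence.

(b) If $\mathsf M$ does not halt, then for every $\epsilon\in(0,1)$ some instance in the sequence has the following property. If $\rho\in[1,2]$ and $\rho r_{\rm out}$ is achievable with $\Delta_{\{1\}}$ replaced by $\Delta$, then
$$\Delta\le(\rho-1+\epsilon)H(S_1). \tag{2}$$
In particular, $r^*\ge(2-\epsilon)r_{\rm out}$.

**Corollary 1 (Sharp Threshold).**

(a) For every effective lower bound $\underline r$ and every $\epsilon>0$, some regular instance has $\underline r\le r_{\rm out}$ and $r^*\ge(2-\epsilon)r_{\rm out}$.

(b) An algorithm that outputs a rational in $[r^*/c,\,r^*]$ for every regular instance exists if $c>2$ and does not exist if $c<2$.

**Remark 1.** In these instances Theorem 1 achieves $\Delta=(\rho-1)H(S_1)$, so (2) is tight up to $\epsilon$ for every $\rho$. At $\rho=1$, the modality $S_1$ is perfectly secret in case (a) and almost completely exposed in case (b).

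**Remark 2.** These are worst-case statements over sources and channels of unbounded size. They do not exclude better bounds for a fixed channel or a fixed number of modalities, or exact formulas with unbounded auxiliary alphabets.

## IV. Proofs

### A. Proof of Theorem 1

Use about $r_2k$ channel uses to send a fresh uniform key $K'$ of rate $[r_2C_s-\delta]^+$. By [2], the error probability can be made to vanish with $I(K';Z')=o(k)$, where $Z'$ is Eve's output in this phase. Then apply [1, Theorem 2] at bandwidth $r_1$, with both keys and a capacity-achieving $V=X$. With respect to Eve's second output $Z''$, this achieves the equivocations $\Delta_A-\delta$. Since $Z'\to K'\to(\mathbf S^k,Z'')$ is a Markov chain,
$$I(\mathbf S_A^k;Z',Z'')\le I(\mathbf S_A^k;Z'')+I(K';Z').$$
Key errors change the law of $(\mathbf S^k,\hat{\mathbf S}^k)$ by a vanishing total variation distance, so the fidelity constraints still hold. Let $\delta\to0$. ∎

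### B. Diagrams

We first describe the arrangements of source symbols that the secrecy constraints will allow.

A *rule system* has an even width $w$, an integer $r_0\ge1$, and a set $\Lambda$ of at least $r_0w$ *labels*, partitioned into *classes*. Some unordered pairs of distinct labels in the same class are *compatible*. The system also has a set of *forbidden* quadruples and a set of *closing* quadruples. Each quadruple $(\lambda_1,\lambda_1',\lambda_2,\lambda_2')$ consists of two compatible pairs from different classes.

A *port* is a pair $(x,\lambda)\in[k]\times\Lambda$, and $x$ is its *letter*. A *diagram* is a family of disjoint *blocks*, each a set of at most $w$ ports. A *link* is an ordered pair of distinct ports in one block. A *fork* is a pair of links of the form
$$\big((x,\lambda_1),(x_1,\lambda_1')\big),\qquad \big((x,\lambda_2),(x_2,\lambda_2')\big).$$
A diagram is *valid* if it obeys three rules:

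- **R1.** The labels of every link are compatible.
- **R2.** No fork has a forbidden quadruple of labels.
- **R3.** Every fork with a closing quadruple has $x_1=x_2$.

**Lemma 1 (Diagram Gap).** From $\mathsf M$ and $N\ge1$ one can compute a rule system with $w\ge2^N$ such that:

(a) If $\mathsf M$ halts, then for some $k$ there is a valid diagram with $r_0k$ blocks of size $w$.

(b) If $\mathsf M$ does not halt, there are numbers $\eta_N\to0$ such that, for every $k$, every valid diagram with at most $2r_0k$ blocks has at most $\eta_Nr_0wk$ ports.

The proof is in the Appendix.

### C. The Instances

The sequence in Theorem 2 runs over all choices of:

- an integer $N\ge1$, which fixes the rule system;
- rationals $s,p,\tau$ with $0<s\le p$ and $2pw\le\tau\le1/4$;
- a power of two $q\ge4$ such that $sr_0w\log_2q$ is an integer.

Fix $\zeta\in\mathbb F_q\setminus\{0,1\}$. From now on, entropies are in base $q$.

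*Channel.* The input is $X=(W,U)$ with $W,U\in\mathbb F_q^w$. Bob observes $Y=(\bar Y,Y')$. Here $\bar Y$ reveals each coordinate of $U$ independently with probability $p$, and $Y'$ reveals $W$ only in the mask mode below. The mode is drawn independently of the input and of $\bar Y$.

| Mode | Probability | Eve observes |
|---|---|---|
| mask | $s$ | $W+U$ |
| open | $\tau$ | $\bar Y$ and $U$ |
| pair | $1-s-\tau\ge\frac12$ | $\bar Y$ and the sums $U(l)+\xi U(l')$ |

The sums run over the pairs $l<l'$ of a uniformly random pairing of $[w]$, with one coefficient $\xi$ uniform on $\{1,\zeta\}$. Each output includes the random choices that define it, which we call *states*.

Uniform inputs give $C\ge(p+s)w$. Taking $V=W$ with independent uniform $U$ gives $C_s\ge sw$. Outside the mask mode Eve knows $Y$, and in that mode she lacks at most $w$ symbols of $X$. Hence $C_s=sw$.

*Source.* The encoder observes two independent modalities, so $E=\{1,2\}$.

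- $S_1$ is uniform with $H(S_1)=sr_0w$. It has Hamming distortion level $D_1=0$, and $\Delta_{\{1\}}=H(S_1)$.
- $S_2=T$ is uniform on $\mathbb F_q^\Lambda$. Bob either *declares* a value for each coordinate or erases it. The distortion is the number of erasures plus $q$ times the number of wrong declarations, and $D_2=|\Lambda|-pr_0w$.

The remaining modalities are unobserved and are called *tests*. They are:

1. $(T_\lambda,T_{\lambda'})$, for each incompatible pair, including $\lambda=\lambda'$;
2. $(T_{\lambda_1}+T_{\lambda_2},\,T_{\lambda_1'},\,T_{\lambda_2'})$, for each forbidden quadruple;
3. $(T_{\lambda_1}+T_{\lambda_2},\,J,\,T_{\lambda_J'})$, for each closing quadruple, where $J\in\{1,2\}$ is an independent fair coin.

A test $S_i$ has $d_i\equiv0$ and $\Delta_{\{i\}}=[H(S_i)-3\tau r_0w]^+$. All other $\Delta_A$, all $\phi_i$ and $R_k$ are zero.

The constraint for $A=\{1\}$ gives $r_{\rm out}\ge r_0$. Conversely, consider the test channel that reveals $S_1$ and, with probability $pr_0w/|\Lambda|$, all of $T$. It is admissible, has rate $(p+s)r_0w\le r_0C$, and leaks at most $pr_0w\le3\tau r_0w$ about each test. Hence $r_{\rm out}=r_0$. The same test channel, with $r_1=r_0$ and $r_2=(\rho-1)r_0$, gives the achievability claim in Remark 1.

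### D. Proof of Theorem 2(a)

Cover all but a bounded number of the $k$ letters with disjoint copies of the diagram in Lemma 1(a). The value $T_j$ of a port $j=(x,\lambda)$ is coordinate $\lambda$ of the $x$-th sample of $T$. Send the values of each block as the input $U$ of one channel use. Append about $\epsilon k$ uses with fresh uniform $U$. Send $S_1^k$ on the inputs $W$ with an erasure code, which is possible because these inputs have capacity $sw$.

Bob declares the ports he receives, so the distortion constraints hold. The sequence $U^n$ is uniform and independent of $S_1^k$, so $Z^n$ is independent of $S_1^k$.

Fix a test, its coins and the channel states. The test symbols are linear forms in $T^k$ with disjoint supports, and so are Eve's pair sums. Suppose their spans share a non-zero form. Its support is both a union of links and a union of supports of test symbols.

For a test of the first kind, this contradicts R1. For the other kinds, R1 implies that every link in the support joins $\lambda_1$ to $\lambda_1'$ or $\lambda_2$ to $\lambda_2'$. Also, the support contains $(x,\lambda_1)$ if and only if it contains $(x,\lambda_2)$. It therefore contains a fork whose two ends are both revealed by the test. For the second kind, R2 excludes such a fork. For the third kind, R3 puts both ends at the same letter, where the coin reveals only one of them.

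Hence the pair sums are independent of the test. Eve sees something else in an expected fraction at most $s+\tau+pw\le3\tau$ of the uses, and each such use adds at most $w$ to the leakage. Her outputs in the appended uses are independent of the source and of her other outputs. The leakage is thus at most $3\tau r_0wk$, and $r_0$ is achievable. ∎

### E. Proof of Theorem 2(b)

The bound (2) is trivial for $\rho>2-\epsilon$, so let $\rho\le2-\epsilon$. We use auxiliary constants $\kappa\le1/20$, $\gamma\le1/8$, $b_0\in[2p,1/4]$ and an integer $L\ge1$.

In this subsection, $O(\cdot)$ and $o(\cdot)$ refer to $q\to\infty$ with all other parameters fixed. They are uniform in $k$, $\rho$ and the code. Thus $O(k)$ bits have entropy $o(k)$.

Fix a code satisfying Definition 1 with slack $1/q$. We may take the decoder to be deterministic. Put $\nu=r_0wk$. For large $q$ we have $nw\le2\nu$ and $nw\le\rho\nu+o(k)$. Furthermore:

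- Bob declares at least $p\nu-o(k)$ ports in expectation, of which $o(k)$ are wrong.
- $H(S_1^k|Y^n)=o(k)$, by Fano's inequality.
- Each test has leakage at most $3\tau\nu+o(k)$.

A *slot* is one of the $nw$ coordinates of $U^n$. A *literal* is a port or slot together with a field element. It is *true* if that element is the actual value. The channel states, a set of ports and a set of slots each take $O(k)$ bits to describe.

**Lemma 2 (Counting).** Let a random variable $\Omega$ determine a set of literals of expected size $O(k)q^\theta$, where $0\le\theta<1$. Let $\mathcal J$ be a random set of positions whose true literals lie in that set. Then $\mathcal J$ and its values have entropy at most $\theta\,\mathbb E|\mathcal J|+o(k)$ given $\Omega$. If the positions are ports, then
$$(1-\theta)\,\mathbb E|\mathcal J|\le H(\Omega)+o(k).$$

*Proof.* Describe $\mathcal J$ first. If position $j$ has $l_j$ candidate values, the values on $\mathcal J$ cost
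$$\sum_{j\in\mathcal J}\log_ql_j\le\theta|\mathcal J|+\frac{q^{-\theta}}{\ln q}\sum_jl_j .$$
For the second claim, also describe $\Omega$ and the values of all other ports, and compare with $H(T^k)=|\Lambda|k$. ∎

#### 1) A dictionary between slots and ports

An *item* is a slot or one of the vectors $W_t$, and $X_i$ denotes the value of item $i$. For a set $\mathcal A$ of items, let $\pi_j^{\mathcal A}$ be the conditional law of $T_j$ given $X_{\mathcal A}$, and put $F_j(\mathcal A)=\pi_j^{\mathcal A}(T_j)$.

Let $\mathcal R$ contain each item with probability $b$, independently of each other and of the system. The polynomial $\Phi(b)=\sum_j\mathbb EF_j(\mathcal R)$ takes values in $[0,|\Lambda|k]$. By the mean value theorem, we can fix $b\in[b_0,2b_0]$ with $\Phi'(b)=O(k)$. Since $\mathbb EF_j(\mathcal A)=\mathbb E\|\pi_j^{\mathcal A}\|_2^2$, differentiation and orthogonality of martingale increments give
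$$(1-b)\Phi'(b)=\sum_{i,j}\mathbb E\big\|\pi_j^{\mathcal R\cup\{i\}}-\pi_j^{\mathcal R}\big\|_2^2. \tag{3}$$

Put $Q=(\mathcal R,X_{\mathcal R})$, so that $H(Q)\le8b_0\nu+o(k)$. Given $Q$, let the *list* $\mathcal L(i,a)$ consist of the port literals $(j,a')$ with
$$\Pr(T_j=a'\mid Q,X_i=a)>\tfrac34,\qquad \Pr(T_j=a'\mid Q)\le\tfrac12 .$$
The list is empty if $X_i=a$ is impossible given $Q$. Each member of $\mathcal L(i,X_i)$ contributes at least $1/16$ to (3). Hence
$$\sum_i\mathbb E|\mathcal L(i,X_i)|=O(k). \tag{4}$$

A list is *long* if it has more than $q^{\gamma/2}$ members. The *dictionary* pairs each slot literal $(i,a)$ whose list is not long with every member of its list. It has at most $nwq^{1+\gamma/2}$ pairs.

A port literal is *popular* if it lies in more than $q^\gamma$ dictionary pairs or has probability above $1/2$ given $Q$. There are $O(k)q^{1-\gamma/2}$ popular literals. By Lemma 2, at most $2H(Q)/\gamma+o(k)$ of them are true in expectation.

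Let $\mu_j=\mathbb E[F_j(\mathcal R)\mid T^k,X^n]$. The sum $\sum_j\mathbb E\mu_j=\Phi(b)$ is at most the expected number of correct maximum a posteriori guesses from $Q$. By Lemma 2 with $\theta=0$, this is at most $H(Q)+o(k)$.

Let $\mathcal E$ be the set of ports $j$ that have $\mu_j>1/4$ or a popular true literal. Then $\mathbb E|\mathcal E|\le(4+2/\gamma)H(Q)+o(k)$.

Define a bipartite graph $\Gamma$ by joining a slot to a port outside $\mathcal E$ when their true literals form a dictionary pair. A slot $i$ is *marked* if it has a neighbour in $\Gamma$ or if $\mathcal L(i,X_i)$ is long. Let $\Theta$ consist of $Q$, $\mathcal E$, $T_{\mathcal E}$ and the set of marked slots. Then
$$H(\Theta)\le 24b_0\nu/\gamma+o(k). \tag{5}$$
Both $\Gamma$ and $\Theta$ are functions of $(T^k,X^n,\mathcal R)$. This triple is independent of the channel states and of the test coins.

#### 2) Most declarations are explained by one item

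Let $\mathcal B$ be the set of items Bob receives. Let $\mathcal G$ be the set of correctly declared ports that either lie in $\mathcal E$ or have their true literal in $\mathcal L(i,X_i)$ for some $i\in\mathcal B$.

**Lemma 3.** $\displaystyle \mathbb E|\mathcal G|\ge(1-16\kappa)p\nu-\frac{8p^2|\Lambda|k}{b_0^2\kappa^4}-o(k).$

*Proof.* Items belong to $\mathcal B$ independently, with probabilities $p_i\in\{p,s\}$. Enlarge $\mathcal B$ with fresh coins to a set $\mathcal R'$ that has the law of $\mathcal R$ and is independent of it.

Fix a port $j$. Given $(\mathcal B,\mathcal R',X_{\mathcal R'})$, Bob's decision is fixed and $T_j$ has law $\pi=\pi_j^{\mathcal R'}$. If he declares $a$, the conditional mean of $1-F_j(\mathcal R')$ is
$$1-\|\pi\|_2^2\le2(1-\pi(a)),$$
which is twice his conditional error probability. Put $g_j=\mathbb E[F_j(\mathcal R')\mid T^k,X^n,\mathcal B]$. By Markov's inequality, the expected number of declared ports with $g_j<1-\kappa$ is $o(k)$.

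Now condition on $(T^k,X^n)$, so that $F_j$ is a fixed set function with values in $[0,1]$. Expand $F_j(\mathcal R')$ in the orthonormal basis of products of the variables
$$\chi_i=\frac{\mathbb 1\{i\in\mathcal R'\}-b}{\sqrt{b(1-b)}}.$$
Conditioning on $\mathcal B$ replaces each $\chi_i$ by
$$\sqrt{\frac{1-b}{b}}\cdot\frac{\mathbb 1\{i\in\mathcal B\}-p_i}{1-p_i}.$$
These new variables are independent and centred, with variance at most $v=2p/b_0\le1$. Separating the terms of degree zero, one and higher gives
$$g_j=\mu_j+\sum_i\delta_i+e,\qquad \delta_i=\big(\mathbb EF_j(\mathcal R\cup\{i\})-\mu_j\big)\frac{\mathbb 1\{i\in\mathcal B\}-p_i}{1-p_i}.$$
By Parseval's identity, $\sum_i\mathbb E\delta_i^2\le v$ and $\mathbb Ee^2\le v^2$.

We use the stopping argument of Hoffmann-Jørgensen. Order the items, and let $l$ be the first index with $|\sum_{i\le l}\delta_i|>\kappa$. By Kolmogorov's inequality, $l$ exists with probability at most $v/\kappa^2$. Given $l$, Chebyshev's inequality bounds the probability of $|\sum_{i>l}\delta_i|>\kappa$ by $v/\kappa^2$. Thus, outside an event of probability at most $2v^2/\kappa^4$, we have $|e|\le\kappa$ and, if $l$ exists, $|\sum_{i\ne l}\delta_i|\le2\kappa$.

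Suppose also that $g_j\ge1-\kappa$ and $\mu_j\le1/4$. Then $l$ exists and
$$\delta_l\ge1-4\kappa-\mu_j>\tfrac12 .$$
Items outside $\mathcal B$ have $|\delta_i|\le2p$. Hence $l\in\mathcal B$, and the average of $F_j(\mathcal R\cup\{l\})$ over $\mathcal R$ is at least $1-4\kappa$. Since $\mathcal R$ is independent of $\mathcal B$, we have $F_j(\mathcal R\cup\{l\})>3/4$ with conditional probability at least $1-16\kappa$. In that event, the true literal of $j$ is popular or belongs to $\mathcal L(l,X_l)$.

Ports with $\mu_j>1/4$ lie in $\mathcal E$ by definition. Summing over the correctly declared ports proves the lemma. ∎

#### 3) The tests rule out a large matching

Choose a maximal matching $\mathcal N$ of $\Gamma$ by a fixed rule.

**Lemma 4.** $\mathbb E|\mathcal N|\le\big(\eta_N+c_N(\tau+b_0)\big)\nu+o(k)$, where $c_N$ depends only on the rule system.

*Proof.* Group the matched ports by the channel use of their slots. This gives a diagram with at most $n\le2r_0k$ blocks.

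Fix a test $S_i$. A *violation* is a link or fork that has the labels of this test and breaks the corresponding rule. By a fixed rule, choose a maximal family of violations in which no two share a letter or a channel use. Let $\ell$ be its size.

A violation is *exposed* if Eve observes the pair sum of each of its links and, for a test of the third kind, the coins at $x_1$ and $x_2$ are $1$ and $2$, respectively. The four ports of a fork in the family are distinct, and a violation of R3 has $x_1\ne x_2$. Hence, given $(T^k,X^n,\mathcal R)$, each violation is exposed with probability at least $1/(16w^2)$.

Apart from its coins, $S_i^k$ consists of independent uniform field symbols. We describe it to a decoder that knows $(Z^n,Q)$. For each exposed violation in the family, call one end the start and omit the symbol at the other end. Send the coins, the set of starts and the set of omitted positions, at cost $o(k)$. Send all symbols that are not omitted.

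The decoder crosses a link in three steps:

1. A dictionary index takes the known port literal to the true literal of its matched slot.
2. Eve's pair sum gives the true literal of the other slot.
3. A second dictionary index gives the true literal of the port matched to that slot.

At the centre of a fork, the test symbol $T_{\lambda_1}+T_{\lambda_2}$ leads from the first link to the second. Each index has at most $q^\gamma$ values, since the literals involved are not popular and their lists are not long.

Each exposed violation therefore saves one symbol at a cost of at most $4\gamma\le1/2$. Consequently,
$$\frac{\mathbb E\ell}{32w^2}-o(k)\le I(S_i^k;Z^n,Q)\le(3\tau+8b_0)\nu+o(k).$$
Delete all ports at the letters and channel uses of the family. There are at most $(3|\Lambda|+2w)\ell$ of them. After this is done for every test, the remaining diagram is valid by maximality. Lemma 1(b) completes the proof. ∎

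#### 4) Equivocation analysis

Let $U_t^+$ and $U_t^-$ be the marked and unmarked parts of $U_t$. Put $\Xi_t=(Z^{t-1},(\bar Y_{t'})_{t'\ne t})$. The states at time $t$ are independent of $(X^n,\Theta,\Xi_t)$. We have
$$
\begin{aligned}
H(S_1^k|Z^n)&\overset{(a)}{\le}H(\bar Y^n|Z^n)+\sum_tH(Y_t'|Z_t,\Xi_t)+o(k)\\
&\overset{(b)}{\le}spnw+s\sum_tH(U_t|\Xi_t)+o(k)\\
&\le 2sp\nu+s(H_1+H_2+H_3)+o(k),
\end{aligned}\tag{6}
$$
where (a) follows from Fano's inequality and the chain rule, and (b) holds because Eve knows $Y_t$ outside the mask mode and knows $W_t+U_t$ in it. The three terms are
$$H_1=\sum_tI(\Theta;U_t|\Xi_t),\quad H_2=\sum_tH(U_t^+|\Theta,Z^{t-1}),\quad H_3=\sum_tH(U_t^-|\Theta,\Xi_t).$$

*Term 1.* With probability at least $\tau/2$, the mode is open and $\bar Y_t$ reveals nothing. Thus
$$H(\Theta)\ge I(\Theta;Z^n|\bar Y^n)=\sum_tI(\Theta;Z_t|\bar Y_t,\Xi_t)\ge\frac\tau2H_1. \tag{7}$$

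*Term 2.* By maximality of $\mathcal N$, every slot with a neighbour in $\Gamma$ is adjacent to a matched port. The matched ports and their values cost $\mathbb E|\mathcal N|+o(k)$. Their dictionary partners form a set of $O(k)q^\gamma$ slot literals. By (4), the expected number of slots with long true lists is $o(k)$. Lemma 2 now gives
$$H(U_1^+,\dots,U_n^+|\Theta)\le\mathbb E|\mathcal N|+2\gamma\nu+o(k). \tag{8}$$

For a fixed pairing and coefficient, consider the pair sums at time $t$ whose slots are both marked. Let $h_t$ be their entropy given $(\Theta,Z^{t-1})$, averaged over the pairing and the coefficient. The marked sums that Eve actually observes are functions of $(\Theta,Z_t)$, and also of $U_t^+$ and the states. The pair mode has probability at least $1/2$, so the chain rule gives
$$\tfrac12\sum_th_t\le H(U_1^+,\dots,U_n^+|\Theta)+o(k).$$

Take $L$ independent pairings, each with both coefficients. Their marked sums determine every marked slot that is paired at least once with another marked slot. If $l\ge1$ slots are marked, the expected number left undetermined is at most
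$$l\Big(1-\frac{l-1}{w-1}\Big)^L\le1+\frac wL .$$
Hence $H(U_t^+|\Theta,Z^{t-1})\le2Lh_t+1+w/L$. With (8) and Lemma 4,
$$H_2\le\Big(4L\big(\eta_N+c_N(\tau+b_0)+2\gamma\big)+\frac2w+\frac2L\Big)\nu+o(k). \tag{9}$$

*Term 3.* Let $Y^+$ be $\bar Y^n$ with the values in unmarked slots removed and the erasure pattern kept. Put $\Omega=(\Theta,Y^+,Y'^n)$.

If a slot's true list contains the true literal of a port outside $\mathcal E$, then the slot is marked. By (4), $\Omega$ therefore determines a set of expected size $O(k)$ that contains all true literals of $\mathcal G$. Lemma 2 gives $H(\mathcal G,T_{\mathcal G}|\Omega)=o(k)$ and $H(\mathcal G,T_{\mathcal G})\ge\mathbb E|\mathcal G|-o(k)$. Also $H(\mathcal G,T_{\mathcal G}|Y^n)=o(k)$, because Bob declares these values. It follows that
$$\mathbb E|\mathcal G|\le I(\Omega;Y^n)+o(k)\le(p+2s)nw-H(\bar Y^n|\Theta,Y^+)+o(k),$$
where we used $H(Y^n)\le(p+s)nw+o(k)$ and $H(Y'^n)\le snw+o(k)$. Next,
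$$H(\bar Y^n|\Theta,Y^+)\overset{(a)}{\ge}\sum_tH(\bar Y_t|\Theta,Y_t^+,\Xi_t)\overset{(b)}{\ge}p(1-pw)H_3,$$
where (a) follows from the chain rule and further conditioning. For (b), keep only the erasure patterns that reveal exactly one slot, each of probability at least $p(1-pw)$, and use subadditivity over the slots. With Lemma 3, $H_3\le2\nu$ and $k\le\nu$, we obtain
$$H_3\le\Big(\rho-1+16\kappa+\frac{4s}p+2pw+\frac{8p|\Lambda|}{b_0^2\kappa^4}\Big)\nu+o(k). \tag{10}$$

Since $kH(S_1)=s\nu$, combining (5)–(7), (9) and (10) gives
$$
\begin{aligned}
\frac{\Delta}{H(S_1)}\le{}&\rho-1+16\kappa+\frac2L+8L\gamma+\Big(4L\eta_N+\frac2w\Big)+4Lc_N\tau\\
&+b_0\Big(4Lc_N+\frac{48}{\gamma\tau}\Big)+p\Big(2+2w+\frac{8|\Lambda|}{b_0^2\kappa^4}\Big)+\frac{4s}p+o(1).
\end{aligned}
$$
Choose $\kappa,L,\gamma,N,\tau,b_0,p,s,q$ in this order. Each choice makes the next of the nine error terms smaller than $\epsilon/9$ and leaves the earlier ones unchanged. This proves (2). ∎

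### F. Proof of Corollary 1

Consider the set of machines whose sequence contains an instance with $\underline r>r_{\rm out}$. This set is recursively enumerable, and by Theorem 2(a) it contains no halting machine. The non-halting machines are not recursively enumerable, so one of them lies outside the set. Theorem 2(b) for that machine proves (a).

An algorithm as in (b) gives an effective lower bound, so (a) rules out $c<2$. On a regular instance, the admissible test channels form a non-empty rational polytope, and $r_{\rm out}$ is the minimum over it of
$$\max\Big\{\frac{I(\mathbf S_E;\hat{\mathbf S})}{C},\ \max_A\frac{[I(\mathbf S_A;\hat{\mathbf S})-R_k-H(\mathbf S_A)+\Delta_A]^+}{C_s}\Big\}.$$
Both $C$ and $C_s$ are computable, since $|\mathcal V|\le|\mathcal X|$ suffices. Hence $r_{\rm out}>0$ can be computed to any relative accuracy, and Theorem 1 settles $c>2$. ∎

## Appendix: Proof of Lemma 1

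### A. Results on Games

A *tailored game* has finitely many questions $u$, with disjoint sets $\mathcal V_u$ of $\pm1$-valued variables. Some variables are *readable*. Question pairs are drawn from a distribution, and the pairs in its support are *edges*. An edge $c=(u,v)$ has a set $\mathrm{Sat}_c$ of accepted assignments to $\mathcal V_c=\mathcal V_u\cup\mathcal V_v$. Fixing the readable variables cuts out of $\mathrm{Sat}_c$ either the empty set or a coset of a subgroup of $\{\pm1\}^{\mathcal V_c}$.

A *synchronous strategy* assigns to each question a projective measurement $(P^u_\beta)$ on a common finite-dimensional space. The answers $(\beta,\beta')$ to $(u,v)$ have probability equal to the normalised trace of $P^u_\beta P^v_{\beta'}$. The *entangled value* of a game is the supremum of the winning probability over finite-dimensional tensor-product strategies. We use three results.

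**F1** [8, Theorems 1.1 and 2.31]. From $\mathsf M$ one can compute a tailored game with the following properties. If $\mathsf M$ halts, there are signed permutation matrices $\sigma_z$, one per variable, with $\sigma_z^2=I$. They are diagonal for readable variables, they commute within each $\mathcal V_c$, and their joint eigenvalues on $\mathcal V_c$ lie in $\mathrm{Sat}_c$. If $\mathsf M$ does not halt, every synchronous strategy wins with probability at most $1/2$.

**F2** [10, Theorem 3.6 and its proof]. If a limit of finite-dimensional quantum correlations always gives equal answers to equal questions, then it is a limit of correlations of synchronous strategies.

**F3** [11]. If a two-player game has entangled value below one, the entangled value of its $N$-fold parallel repetition tends to zero.

Take the game in F1 and discard isolated questions. If some $\mathrm{Sat}_c$ is empty, then $\mathsf M$ does not halt. In that case, substitute the game with two one-variable questions whose two ordered edges are equally likely and require equal and unequal answers, respectively. Add unconstrained variables, represented by the identity, so that all $\mathcal V_u$ have the same positive size. Pad the sets $\mathcal V_c$ to a common size in the same way. List every edge twice.

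Define a second game. Choose a list entry $c$ uniformly and one of its ends $u$ uniformly. The first player receives $c$ and the second receives $u$. They win if their answers satisfy $\alpha\in\mathrm{Sat}_c$ and $\beta=\alpha|_{\mathcal V_u}$.

If $\mathsf M$ does not halt, this game has entangled value below one. Otherwise, take projective strategies $(\psi,A,B)$ whose winning probability tends to one, and let $A^{c,u}$ be the marginal of $A^c$ on $\mathcal V_u$. Then
$$(A^{c,u}_\beta\otimes I)\psi-(I\otimes B^u_\beta)\psi\to0 .$$
Fix one entry $c(u)$ containing each $u$. The correlation $\langle\psi,(A^{c(u),u}_\beta\otimes B^v_{\beta'})\psi\rangle$ gives equal answers to equal questions in the limit. On an edge $c=(u,v)$, it differs by a vanishing amount from $\langle\psi,(A^{c,u}_\beta A^{c,v}_{\beta'}\otimes I)\psi\rangle$. Any limit point therefore wins the tailored game with probability one, contradicting F1 and F2.

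Now repeat the second game $N$ times, and reuse $c$, $u$, $\mathcal V_c$, $\mathcal V_u$ and $\mathrm{Sat}_c$ for the repeated game. Variables are tagged by their coordinate, and the coset property is preserved. We call $c$ a *context*. The context is uniform on a set $\mathcal C$, and $|\mathcal V_u|\ge N$. Because edges were listed twice, two contexts drawn independently given $u$ coincide with probability at most $2^{-N}$.

If $\mathsf M$ halts, tensor products give matrices as in F1. Otherwise, the entangled value $\omega_N$ tends to zero by F3.

### B. The Rule System

Put $w=2^{|\mathcal V_c|}$ and $r_0=2|\mathcal C|$. A *monomial* is a product of distinct variables, possibly empty. A class is a pair $(c,\Sigma)$, where $\Sigma$ is one of the cosets cut out of $\mathrm{Sat}_c$. Its labels are $(c,\Sigma,f)$, where $f$ ranges over the $2w$ signed monomials in $\mathcal V_c$. Two labels of one class are compatible if $f\ne\pm f'$.

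For labels $\lambda=(c,\Sigma,f)$ and $\lambda'=(c,\Sigma,f')$ and a monomial $h$ in $\mathcal V_c$, put
$$\varepsilon_h(\lambda,\lambda')=\frac1{|\Sigma|}\sum_{\alpha\in\Sigma}f(\alpha)f'(\alpha)h(\alpha)\in\{0,\pm1\}.$$
Consider two compatible pairs from different classes, with contexts $c_1$ and $c_2$. If $c_1=c_2$, the quadruple is forbidden. If $c_1\ne c_2$, consider the products
$$\varepsilon_h(\lambda_1,\lambda_1')\,\varepsilon_h(\lambda_2,\lambda_2')$$
over the monomials $h$ in $\mathcal V_{c_1}\cap\mathcal V_{c_2}$. The quadruple is forbidden if some product is $-1$, and closing if some product is $+1$.

### C. Proof of Lemma 1(a)

Let the matrices act on $\mathbb R^k$, with standard basis $(e_x)$. The diagonal entries of the readable matrices at $x$ select a coset $\Sigma_{c,x}$ for each context $c$. The vector $e_x$ is a combination of joint eigenvectors with eigenvalues in $\Sigma_{c,x}$.

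For each $c$ and each of the $2k$ signed basis vectors $y$, form the block
$$\{(x,(c,\Sigma_{c,x},f)):\ f(\sigma)e_x=y\}.$$
These $r_0k$ blocks are disjoint. Each monomial occurs in a block exactly once, with one sign, so each block has size $w$. Readable matrices commute with $f(\sigma)$, so the class is constant on a block. This gives R1. Also, each letter uses only one class of each context.

A link from $(x,\lambda)$ to $(x',\lambda')$ satisfies $e_{x'}=(ff')(\sigma)e_x$. If $\varepsilon_h(\lambda,\lambda')\ne0$, then $ff'h$ is constant on $\Sigma_{c,x}$, and so
$$h(\sigma)e_x=\varepsilon_h(\lambda,\lambda')\,e_{x'}.$$
Thus $x$ and $h$ determine both the sign and $x'$. This gives R2 and R3. ∎

### D. Proof of Lemma 1(b)

Discard the singleton blocks, which hold at most $2r_0k\le2^{1-N}r_0wk$ ports. By R1, each remaining block $y$ has a class $(c_y,\Sigma_y)$ and contains each monomial at most once. By R2, each letter uses at most one class per context, and hence at most $2w$ ports per context. Define
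$$v_{y,\alpha}=\sum_{(x,(c_y,\Sigma_y,f))\in y}f(\alpha)e_x,\qquad P^c_\alpha=\frac1{2w^2}\sum_{y:\,c_y=c,\ \alpha\in\Sigma_y}v_{y,\alpha}v_{y,\alpha}^{\mathsf T}.$$
By orthogonality of monomials, the sum of $v_{y,\alpha}v_{y,\alpha}^{\mathsf T}$ over all assignments $\alpha$ is $w\sum_{(x,\lambda)\in y}e_xe_x^{\mathsf T}$. Therefore $\sum_\alpha P^c_\alpha\preceq I$, and $P^c$ can be completed to a measurement.

Let the players share a maximally entangled state of dimension $k$. The first measures $P^c$. The second draws a context $c'$ given $u$, measures $P^{c'}$, and restricts the outcome to $\mathcal V_u$. Let $h$ be a uniform monomial in $\mathcal V_u$, and let $x$ be uniform on $[k]$. The mean of $h(\alpha)h(\alpha')$ is the indicator that $\alpha$ and $\alpha'$ agree on $\mathcal V_u$. Hence
$$\omega_N\ge\mathbb E\,(G_h^cG_h^{c'})_{xx}, \tag{11}$$
where $G_h^c$ is the symmetric matrix
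$$G_h^c=\sum_\alpha h(\alpha)P_\alpha^c=\sum_{y:\,c_y=c}\frac{|\Sigma_y|}{2w^2}\sum_{(x,\lambda),(x',\lambda')\in y}\varepsilon_h(\lambda,\lambda')\,e_xe_{x'}^{\mathsf T}.$$

Let $m^c=m_h^c(x)$ be the sum of the absolute values of the terms in row $x$. Let $o^c$ be the part of this sum in which the two ports coincide. The group $\Sigma^\perp$ of monomials that are constant on $\Sigma$ has order $w/|\Sigma|$. Each port therefore starts at most $w/|\Sigma|$ non-zero terms, which gives $m^c\le1$.

Suppose $c\ne c'$. Two non-zero terms in row $x$, one from each matrix and both coming from links, form a fork. By R2 they have the same sign, and by R3 they lie in the same column. Hence
$$(G_h^cG_h^{c'})_{xx}\ge m^cm^{c'}-2o^c-2o^{c'}. \tag{12}$$
If $c=c'$, the left side is non-negative, so it is at least $m^cm^{c'}-1$.

Fix $c$, $u$ and a class $(c,\Sigma)$. Let $\mathcal H$ be the group generated by $\Sigma^\perp$ and the monomials in $\mathcal V_u$, so that $|\mathcal H|\ge2^N$. If the monomials of two ports in a block lie in the same coset of $\mathcal H$, their term is non-zero with probability $|\Sigma^\perp|/|\mathcal H|$ over $h$. This gives
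$$\mathbb E_h\,o^c\le1/|\mathcal H|\le2^{-N}.$$
By the Cauchy-Schwarz inequality, a block $y$ contains at least $|y|^2|\mathcal H|/w$ such ordered pairs of ports. Summing over the blocks and averaging gives
$$\mathbb E\,m^c\ge\theta,\qquad\text{where }\theta=\frac1{r_0k}\sum_y\Big(\frac{|y|}w\Big)^2 .$$
Given $(u,h,x)$, the contexts $c$ and $c'$ are i.i.d., so $\mathbb E\,m^cm^{c'}\ge\theta^2$. Now (11) and (12) yield $\omega_N\ge\theta^2-5\cdot2^{-N}$.

There are at most $2r_0k$ blocks, so $\sum_y|y|\le\sqrt{2\theta}\,r_0wk$ by the Cauchy-Schwarz inequality. The lemma follows with
$$\eta_N=\sqrt2\,(\omega_N+5\cdot2^{-N})^{1/4}+2^{1-N}.$$
∎

## References

[1] D. Kozlov, M. Mirmohseni, and R. Tafazolli, "Secure joint source-channel coding of multimodal semantic sources," arXiv:2605.14334, 2026.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, 1978.

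[3] H. Yamamoto, "Rate-distortion theory for the Shannon cipher system," *IEEE Trans. Inf. Theory*, vol. 43, no. 3, 1997.

[4] N. Merhav, "Shannon's secrecy system with informed receivers and its application to systematic coding for wiretapped channels," *IEEE Trans. Inf. Theory*, vol. 54, no. 6, 2008.

[5] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, no. 6, 2023.

[6] M. Xiao, "The uncomputability of quantum capacity," arXiv:2612.19998.

[7] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[8] L. Bowen, M. Chapman, and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[9] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\*=RE," arXiv:2001.04383.

[10] S.-J. Kim, V. Paulsen, and C. Schafhauser, "A synchronous game for binary constraint systems," *J. Math. Phys.*, vol. 59, 2018, arXiv:1707.01016.

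[11] H. Yuen, "A parallel repetition theorem for all entangled games," in *Proc. ICALP*, 2016.

[12] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[13] I. Dinur, D. Steurer, and T. Vidick, "A parallel repetition theorem for entangled projection games," *Comput. Complexity*, vol. 24, 2015.

[14] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, no. 4, 2008.
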